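# Thresholds for Partial and Full Facial Reduction on Random Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial facial reduction with the diagonally dominant (DD) or scaled diagonally dominant (SDD) cone can detect fixed variables in a binary program. We ask how much a larger cone can add. We study the equality-generated SDP–RLT relaxation of $\lfloor\delta n\rfloor$ Gaussian equations in $n$ binary variables, with a uniformly planted solution and column scales of bounded ratio. All results hold with high probability.

For $\delta>1/2$, a known linear programming threshold implies that one DD step fixes every variable. For $\delta<1/2$, we prove that no exposing matrix has factor width at most $cn$, for some constant $c>0$. The search also fails for any instance-independent inner approximation with a linear or second-order cone lift of size $\exp(o((n/\log n)^{1/4}))$.

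Full facial reduction passes this barrier. For every $\delta>1/3$, it fixes all variables in one step when the columns have two suitable scales. For $\delta<1/3$ and any bounded scales, it finds nothing beyond the given equations. Even with equal scales, one step fixes all variables for some $\delta<1/2$.

## 1 Introduction

Facial reduction restores strict feasibility of a semidefinite program (SDP) by finding exposing matrices, each of which confines the feasible set to a smaller face of the positive semidefinite (PSD) cone [3]. Partial facial reduction (partial FR), due to Permenter and Parrilo [16], looks for these matrices only in a cheaper subcone.

Hu and Xu [12] showed that, for SDP relaxations of binary programs, the faces at which SDD-partial FR terminates record only fixed variables and groups of equal variables. They also gave two negative examples. In the first, DD- and SDD-partial FR take $n$ steps, but a single step suffices once the lifted linear equations are added. In the second, all searches of factor width at most $n$ fail, but every valid affine equality involves all the variables.

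These examples leave three questions. Can partial FR miss fixed variables when all lifted equations are present? Does this happen on typical instances? Would a better tractable cone repair it?

We answer them for $m=\lfloor\delta n\rfloor$ Gaussian equations with a planted binary solution. The columns may have different scales in a fixed interval $[1,R]$. The relaxation includes all first-level reformulation-linearization (RLT) equations. The table lists the outcomes, each of which holds with high probability.

| Ratio | DD, SDD, and factor width $2\le k\le cn$ | Full facial reduction |
|---|---|---|
| $\delta>1/2$ | fixes all variables in one step | fixes all variables in one step |
| $1/3<\delta<1/2$ | finds no exposing matrix | fixes all variables in one step, for suitable scales |
| $\delta<1/3$ | finds no exposing matrix | finds only the given equations |

The first row follows from known results, and the other two are proved here. In the middle row, the minimal face has exactly the form described in [12], and its kernel is spanned by vectors with at most two nonzero entries. Nevertheless, every exposing matrix has factor width $\Omega(n)$. The same separation occurs with equal scales when $\delta$ is slightly below $1/2$.

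The failure extends beyond factor-width cones. Take any inner approximation that is chosen before the instance is drawn and has a lift with $M$ PSD blocks of order $k$. For $\delta<1/2$, it contains an exposing matrix with probability $O(k\log^2(nM)\sqrt{\log n/n})$. In particular, no such cone of polynomial size and bounded block order improves on the DD threshold.

Mangasarian and Recht [14] and Donoho and Tanner [5] established the threshold $1/2$ for the linear programming (LP) relaxation; it goes back to Wendel [22]. Hu [9] showed that an LP determines the minimal face of the Shor relaxation of a linearly constrained binary set. Hu [10] also found the worst-case singularity degree of the relaxation studied here. SDP heuristics for recovering binary vectors are evaluated empirically in [1]. We know of no earlier proof that this SDP improves on the ratio $1/2$.

Fawzi [6] and Song and Parrilo [20] proved size lower bounds for cones that approximate the PSD cone well. We use their hypercontractivity method, but assume no approximation quality. Our lower bounds concern subcones of the PSD cone. They do not cover added McCormick inequalities or the polyhedral method of Hu, Smith, and Xu [11], both of which may remove SDP-feasible matrices.

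**Organization.** Section 2 introduces the model and the probabilistic tools. Section 3 proves the lower bounds for partial FR. Section 4 establishes the sharp ratio $1/3$ for full facial reduction. Section 5 treats equal scales.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb S^p$ and $\mathbb S^p_+$ for the symmetric and PSD matrices of order $p$. Matrices in $\mathbb S^{n+1}$ are indexed by $0,\dots,n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\circ$ the entrywise product. The positive and negative parts of $x$ are $x_+$ and $x_-$. Its restriction to $I$ is $x_I$, padded with zeros when needed. Gaussian vectors and matrices have independent $N(0,1)$ entries. The letters $g$ and $\gamma$ denote a Gaussian vector and a Gaussian scalar.

The parameters $\delta\in(0,1)$ and $R\ge1$ are fixed, and $n$ is large. Unless stated otherwise, $c,C>0$ depend only on $\delta$ and $R$ and may change between occurrences. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$.

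### 2.2 Planted binary programs and facial reduction

Let $m=\lfloor\delta n\rfloor$ and fix *scales* $s\in[1,R]^n$. Draw independent entries $A_{ji}\sim N(0,s_i^2)$ of $A\in\mathbb R^{m\times n}$, draw $x^*\in\{0,1\}^n$ uniformly and independently, and set $b=Ax^*$. The *equality-generated SDP–RLT relaxation* of $\{x\in\{0,1\}^n\mid Ax=b\}$ is $L\cap\mathbb S^{n+1}_+$, where
$$
L:=\{Y\in\mathbb S^{n+1}\mid Y_{00}=1,\ \ Y_{ii}=Y_{0i}\ (i=1,\dots,n),\ \ (-b\ \ A)\,Y=0\}.
$$

Let $L^\perp$ consist of the matrices orthogonal to every member of $L$. An *exposing matrix* is a nonzero $W\in L^\perp\cap\mathbb S^{n+1}_+$, and it exposes the face $\mathbb S^{n+1}_+\cap W^\perp$. For a convex cone $\mathcal K\subseteq\mathbb S^{n+1}_+$, *$\mathcal K$-partial FR* takes $W$ in the relative interior of $L^\perp\cap\mathcal K$, so $W$ has maximum rank there. It stops if this intersection is $\{0\}$.

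The cone $\mathbb{FW}_k$ is generated by the matrices $vv^T$ with $|\operatorname{supp}v|\le k$. The SDD cone is $\mathbb{FW}_2$, and the DD cone is generated using only $v=e_i$ and $v=e_i\pm e_j$.

The minimal face containing the feasible set lies between
$$
F_*:=\mathbb R_+\binom1{x^*}\binom1{x^*}^T
\qquad\text{and}\qquad
F_A:=\{Y\succeq0\mid(-b\ \ A)\,Y=0\}.
$$
Reaching $F_*$ fixes every variable, whereas $F_A$ records only the given equations.

### 2.3 Centering at the planted solution

We complement variables as in [10]. Put $\sigma=\mathbf 1-2x^*$ and
$$
\Gamma=\operatorname{Diag}(\sigma_i/s_i),\qquad G=A\Gamma,\qquad N=\ker G,\qquad Q=\begin{pmatrix}1&0\\x^*&\Gamma\end{pmatrix}.
$$
Then $G$ is Gaussian and independent of $\sigma$, so $N$ is a uniformly random subspace of codimension $m$. We have $(-b\ \ A)Q=(0\ \ G)$, and $x=x^*+\Gamma u$ gives $x_i^2-x_i=(u_i^2-s_iu_i)/s_i^2$. Hence $L$ consists of the matrices $Q\left(\begin{smallmatrix}1&\mu^T\\ \mu&X\end{smallmatrix}\right)Q^T$ with $X\in\mathbb S^n$ and
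$$
\mu\in N,\qquad GX=0,\qquad \operatorname{diag}X=s\circ\mu .
$$
We call such a pair $(\mu,X)$ *admissible*. The matrix $X$ need not be PSD.

**Lemma 2.1 (Certificates).**

1. *Suppose that $\xi\in N^\perp$ and $\sum_i\xi_iu_i^2/s_i>0$ for all nonzero $u\in N$. Then some exposing matrix exposes $F_*$. If $\xi>0$, it can be chosen in the DD cone.*
2. *Such a $\xi$ exists if no admissible pair has $0\ne X\succeq0$.*
3. *If an admissible pair has $X\succeq0$ and $\operatorname{range}X=N$, then the minimal face is $F_A$.*
4. *The lower-right $n\times n$ block $\bar W$ of an exposing matrix $W$ is nonzero, and $\langle\bar W,\Gamma X\Gamma\rangle=0$ for every admissible pair.*

*Proof.* (1) For large $t$, the matrix $Z=\operatorname{Diag}(\xi_i/s_i)+tG^TG$ is positive definite. For admissible pairs, $\langle Z,X\rangle=\langle\xi,\mu\rangle=0$. Thus $W=Q^{-T}(0\oplus Z)Q^{-1}$ exposes $F_*$. If $\xi>0$, take $t=0$, which gives $W=\sum_i\xi_is_i(e_i-x_i^*e_0)(e_i-x_i^*e_0)^T$.

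(2) The quadratic forms in (1) form a linear space of forms on $N$. If none is positive definite, separation gives a nonzero $X\succeq0$ with range in $N$ that is orthogonal to all of them. Orthogonality says that $(X_{ii}/s_i)_i\in N$.

(3) For small $t>0$, the matrix $tX-t^2\mu\mu^T$ is positive definite on $N$. So $(t\mu,tX)$ gives a feasible point in the relative interior of $F_A$.

(4) The lift of $x^*$ belongs to $L$, so $W$ annihilates the first column of $Q$. Therefore $Q^TWQ=0\oplus\Gamma\bar W\Gamma$. ∎

### 2.4 Gaussian estimates

We use the following results, along with standard concentration inequalities and net arguments [21].

**(G1)** [4] For $p\ge q$, the singular values of a $p\times q$ Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

**(G2)** [7] For a closed set $\Omega$ of unit vectors, let $w(\Omega)=\mathbb E\sup_{x\in\Omega}\langle g,x\rangle$. If $t\ge0$ and $w(\Omega)\le\sqrt p-1-t$, then the kernel of a Gaussian matrix with $p$ rows meets $\Omega$ with probability at most $e^{-t^2/2}$.

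**(G3)** [2, Theorem I] For a closed convex cone $\mathcal C\subseteq\mathbb R^n$, let
$$
\Delta(\mathcal C)=\mathbb E\max_{x\in\mathcal C}\bigl(2\langle g,x\rangle-\|x\|^2\bigr)=n-\mathbb E\operatorname{dist}(g,\mathcal C)^2 .
$$
If $\Delta(\mathcal C)\ge p+\eta n$ for a fixed $\eta>0$, then w.h.p. a uniformly random subspace of codimension $p$ contains a nonzero point of $\mathcal C$.

Splitting each $|g_i|$ at level $t$ also gives
$$
\mathbb E\sup\{\langle g,x\rangle\mid\|x\|\le1,\ \|x\|_1\le a\sqrt n\}\le\omega(a)\sqrt n, \tag{1}
$$
where $\omega(a):=\inf_{t>0}\bigl(ta+(\mathbb E(|\gamma|-t)_+^2)^{1/2}\bigr)$ tends to zero as $a\to0$.

A subspace $U\subseteq\mathbb R^n$ is *$\varepsilon$-spread* if $\|x_{I^c}\|\ge\varepsilon\|x\|$ whenever $x\in U$ and $|I|\le\varepsilon n$.

**Lemma 2.2 (Spread subspaces).** *For each $a>0$ there is $\varepsilon>0$ such that a uniformly random subspace of dimension in $[an,(1-a)n]$ is $\varepsilon$-spread with probability at least $1-e^{-\varepsilon n}$. If $U$ is $\varepsilon$-spread, then:*

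1. *$\|x\|_1\ge\varepsilon^{3/2}\sqrt n\,\|x\|$ for every $x\in U$;*
2. *for $|I|\le\varepsilon n$ and $z\in\mathbb R^I$, some $u\in U^\perp$ has $u_I=z$ and $\|u\|\le\|z\|/\varepsilon$.*

*Proof.* Write the random subspace as the range of a Gaussian matrix. Apply (G1), with $t$ a small multiple of $\sqrt n$, to this matrix and to each submatrix obtained by deleting at most $\varepsilon n$ rows. A union bound gives the first assertion for small $\varepsilon$.

For (1), delete the $\lfloor\varepsilon n\rfloor$ entries of $x$ of largest magnitude. The remaining entries have magnitude at most $\|x\|_1/(\varepsilon n)$, so $\varepsilon^2\|x\|^2\le\|x\|_1^2/(\varepsilon n)$.

For (2), the projection of any $z\in\mathbb R^I$ onto $U$ has norm at most $\sqrt{1-\varepsilon^2}\|z\|$. Its projection onto $U^\perp$ thus has norm at least $\varepsilon\|z\|$. This second projection is the adjoint of the restriction map $U^\perp\to\mathbb R^I$, which therefore has a right inverse of norm at most $1/\varepsilon$. ∎

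## 3 The threshold one half for partial facial reduction

We first restate the LP threshold [5, 14] in terms of partial FR. The exposing matrix is the one used in [9].

**Proposition 3.1.** *If $\delta>1/2$, then w.h.p. DD-partial FR reaches $F_*$ in one step.*

*Proof.* The set of nonnegative unit vectors has width at most $\sqrt{n/2}$. By (G2), w.h.p. $N\cap\mathbb R^n_+=\{0\}$, so $N^\perp$ contains a positive vector. Apply Lemma 2.1(1). ∎

### 3.1 An admissible matrix with nearly diagonal principal submatrices

Both lower bounds rest on one construction. Put $\theta_k=\sqrt{(k/n)\log(en/k)}$. This quantity increases with $k$ and is at most one for $1\le k\le n$.

**Proposition 3.2.** *Let $\delta<1/2$. With probability at least $1-C/n$ over $G$, there is an admissible pair with $\mu\ge\mathbf 1$ and*
$$
\|X_{II}-\operatorname{Diag}((s\circ\mu)_I)\|\le C\theta_{|I|}\qquad\text{for all } I \text{ with } 1\le|I|\le cn. \tag{2}
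$$

The difficulty is that $\mu$ must lie in $N$, so the prescribed diagonal depends on the random subspace. We choose $\mu$ to be stable under resampling a few coordinates. The form of $X$ is adapted from ellipsoid fitting [17], and the final correction uses an observation from [18].

*Proof.* Let $d=n-m$. The assertion depends only on $N$, so we may take $N=\operatorname{range}V$ for an $n\times d$ Gaussian matrix $V$. We write $V_I$ for its rows in $I$.

*Step 1: a positive vector in $N$.* By (1), the unit vectors $\xi$ with $\|\xi_+\|_1\le a\sqrt n$ form a set of width at most $\sqrt{n/2}+\omega(a)\sqrt n$. Since $d\ge(1-\delta)n$ and $\delta<1/2$, we can fix $a\in(0,1)$ so that (G2) gives, with probability at least $1-e^{-cn}$,
$$
\|\xi_+\|_1\ge a\sqrt n\,\|\xi\|\qquad\text{for all }\xi\in N^\perp=\ker V^T. \tag{3}
$$
Set
$$
B=2/a,\qquad f(t)=1+\frac{B-1}{1+e^{-t}},\qquad \Phi(t)=\int_0^tf .
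$$
The function $\Phi$ is strictly convex, and $\Phi(t)\ge Bt_+-t_--B$. By (3), $\sum_i\Phi(\xi_i)\ge\sqrt n\|\xi\|-Bn$ on $N^\perp$. This sum therefore has a unique minimizer $\xi$ on $N^\perp$, and $\|\xi\|\le B\sqrt n$. Optimality gives
$$
\mu:=(f(\xi_i))_i\in N\cap[1,B]^n .
$$
Write $\mu=Vy$. By (G1), $\|y\|\le C$ outside an event of probability $e^{-cn}$. If (3) fails, set $\xi$, $\mu$, and $y$ to zero.

*Step 2: stability.* Fix $I$ with $1\le k=|I|\le c_0n$, where $c_0$ is a small constant, and let $J=I^c$. Obtain $V'$ from $V$ by resampling the rows in $I$, and define $\xi',\mu',y'$ from $V'$.

In this step and the next, each event discarded for a given $I$ has probability at most $Ce^{-3n\theta_k^2}$. For small $c_0$, this covers events of probability $e^{-cn}$. Since $\binom nk\le e^{n\theta_k^2}$, their union over all $I$ has probability at most $C/n$.

The vector $y'$ is independent of $V_I$, and $y$ is independent of $V'_I$. We may therefore assume that $\|V_Iy'\|,\|V'_Iy\|\le C\sqrt n\,\theta_k$. Also $\|\mu_I\|,\|\mu_I'\|\le B\sqrt k\le B\sqrt n\,\theta_k$. From $V^T\xi=V'^T\xi'=0$ we obtain
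$$
\begin{aligned}
\Xi:=\langle\xi_J-\xi'_J,\mu_J-\mu'_J\rangle
&=-\langle\xi_I,\mu_I-V_Iy'\rangle+\langle\xi'_I,V'_Iy-\mu'_I\rangle\\
&\le C\sqrt n\,\theta_k(\|\xi_I\|+\|\xi'_I\|).
\end{aligned} \tag{4}
$$

The vector $(\xi_I,-\xi'_I,\xi_J-\xi'_J)$ is orthogonal to the columns of the $(n+k)\times d$ Gaussian matrix with row blocks $V_I,V'_I,V_J$. By Lemma 2.2, we may assume that this orthogonal complement is $\varepsilon$-spread, with $\varepsilon$ independent of $c_0$.

Let $J'=\{l\in J\mid|\xi_l|,|\xi'_l|\le t_0\}$. Since $\|\xi\|,\|\xi'\|\le B\sqrt n$, a large constant $t_0$ and a small $c_0$ give $|J\setminus J'|+2k\le\varepsilon n$. The function $f$ is increasing, and its derivative is at least $c$ on $[-t_0,t_0]$. Hence
$$
\Xi\ge c\|(\xi-\xi')_{J'}\|^2\ge c(\|\xi_I\|+\|\xi'_I\|)^2 .
$$
With (4), this yields $\Xi\le Cn\theta_k^2$. As $f$ is increasing and $B$-Lipschitz,
$$
\|\mu_J-\mu'_J\|^2\le B\,\Xi\le Cn\theta_k^2. \tag{5}
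$$

*Step 3: an approximate solution.* Let $H=VV^T/d$. By (G1) and a union bound, with probability at least $1-C/n$,
$$
\|H_{TT}-\mathrm{Id}\|\le C\theta_{|T|}\qquad\text{for all nonempty }T\subseteq\{1,\dots,n\}. \tag{6}
$$
Put $\nu=s\circ\mu$, $\nu'=s\circ\mu'$, and
$$
\beta=\frac1d\sum_l\nu_lH_{ll},\qquad X_0=H\operatorname{Diag}(\nu)H-\beta H .
$$
The range of $X_0$ lies in $N$. For a unit vector $x$ supported on $I$, let $h=(Hx)_J$. By (6),
$$
x^TX_0x=\sum_{i\in I}\nu_ix_i^2+\sum_{l\in J}\nu_lh_l^2-\beta+O(\theta_k). \tag{7}
$$

We first replace $\nu$ by $\nu'$ in the second sum. For $j\ge k$, apply (6) to $I$ together with the indices of the $j$ largest values $h_l^2$. These values sum to at most $Cj\log(en/j)/n$. Thus the $k$ largest sum to $O(\theta_k^2)$, and the others satisfy
$$
\sum h_l^4\le \frac C{n^2}\sum_{j=1}^n\log^2(en/j)\le \frac Cn .
$$
By (5) and Cauchy–Schwarz, $\sum_{l\in J}|\nu_l-\nu'_l|h_l^2=O(\theta_k)$.

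Next, $\sum_{l\in J}\nu'_lh_l^2=x^TV_I\Psi V_I^Tx$, where $\Psi=V_J^T\operatorname{Diag}(\nu'_J)V_J/d^2$. The matrix $\Psi$ is independent of $V_I$, and by (G1) we may assume $\|\Psi\|\le C/n$. For fixed $x$, the vector $V_I^Tx$ is Gaussian, so Bernstein's inequality gives
$$
\Pr\bigl(|x^TV_I\Psi V_I^Tx-\operatorname{tr}\Psi|>t\ \big|\ \Psi\bigr)\le2e^{-cn\min(t,t^2)} .
$$
Take $t=C\theta_k$ and use a $1/4$-net of size at most $9^k$. Outside an event of the permitted probability, $\|V_I\Psi V_I^T-(\operatorname{tr}\Psi)\mathrm{Id}\|=O(\theta_k)$.

Finally, (5) and (6) give $\operatorname{tr}\Psi=d^{-1}\sum_{l\in J}\nu'_lH_{ll}=\beta+O(\theta_k)$. Substituting in (7) proves (2) for $X_0$.

*Step 4: correcting the diagonal.* By the case $k=1$, the vector $r=\nu-\operatorname{diag}X_0$ satisfies $\|r\|_\infty\le C\theta_1$. Let $\Pi$ be the orthogonal projection onto $N$. Each $\Pi_{ii}$ concentrates at $d/n$, so with probability at least $1-e^{-cn}$ all of them exceed $1/2+c$. Then
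$$
\Pi_{ii}^2-\sum_{j\ne i}\Pi_{ij}^2=2\Pi_{ii}^2-\Pi_{ii}\ge c .
$$
By diagonal dominance, $(\Pi\circ\Pi)z=r$ has a solution with $\|z\|_\infty\le C\theta_1$. The matrix $X=X_0+\Pi\operatorname{Diag}(z)\Pi$ has range in $N$ and diagonal $\nu$, and it satisfies (2). ∎

### 3.2 Factor-width cones

**Theorem 3.1 (Linear factor width is necessary).** *If $\delta<1/2$, there is $c>0$ such that w.h.p. $L^\perp\cap\mathbb{FW}_k=\{0\}$ for every $k\le cn$.*

*Proof.* Take the pair from Proposition 3.2. Since $s\circ\mu\ge\mathbf 1$, decreasing $c$ gives $X_{II}\succeq\frac12\mathrm{Id}$ for all $|I|\le cn$. If $W\in\mathbb{FW}_k$ were an exposing matrix, then $\Gamma\bar W\Gamma$ would be a nonzero sum of matrices $vv^T$ with $|\operatorname{supp}v|\le k$. Its inner product with $X$ would be positive, contrary to Lemma 2.1(4). ∎

### 3.3 Cones with small lifts

A cone has a *$(k,M)$-lift* if it is a linear image of the intersection of $(\mathbb S^k_+)^M$ with a subspace. Linear and second-order cone formulations correspond to $k=1$ and $k=2$.

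**Theorem 3.2 (Small lifts do not improve the threshold).** *Let $\delta<1/2$, and let $\mathcal K\subseteq\mathbb S^{n+1}_+$ have a $(k,M)$-lift. The cone may depend on $n$, $\delta$, and $s$, but not on $A$ or $x^*$. Then*
$$
\Pr\bigl(L^\perp\cap\mathcal K\ne\{0\}\bigr)\le Ck\log^2(nM)\sqrt{\frac{\log n}{n}} .
$$

*Proof.* We may assume $k\le n$. Condition on a matrix $G$ for which Proposition 3.2 holds, and fix the pair $(\mu,X)$. The vector $\sigma$ is still uniform on $\{\pm1\}^n$. Put $E_{il}=X_{il}/(s_is_l)$, so that $E_{ii}\ge1/R$ and $|E_{il}|\le C\theta_2$ for $i\ne l$.

Let $p$ be the fraction of vectors $\sigma$ for which $\mathcal K$ contains an exposing matrix. For each of them, choose one with $\operatorname{tr}\bar W(\sigma)=1$. Set $\bar W(\sigma)=0$ for the others. With $z$ independent and uniform on $\{\pm1\}^n$, define $f(\sigma,z)=z^T\bar W(\sigma)z$ and the linear functional
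$$
\mathcal L(\phi)=\sum_{i<l}E_{il}\,\mathbb E[\phi(\sigma,z)\sigma_i\sigma_lz_iz_l].
$$
Then $0\le f\le n$, $\mathbb E_zf\le1$, and $\mathbb E_z[fz_iz_l]=2\bar W_{il}$ for $i\ne l$. Lemma 2.1(4) gives
$$
\mathcal L(f)=-\mathbb E\sum_iE_{ii}\bar W_{ii}\le-p/R. \tag{8}
$$

We now factor $f$, as in [8]. Replace $(\mathbb S^k_+)^M$ by the smallest face containing the lift. This face is a product of PSD cones of order at most $k$, and the subspace meets its relative interior. The functional $W\mapsto z^T\bar Wz$ is nonnegative on $\mathcal K$, so conic duality gives
$$
f(\sigma,z)=\sum_{j=1}^M\langle U_j(\sigma),Z_j(z)\rangle,\qquad U_j(\sigma),Z_j(z)\succeq0 .
$$
Restrict each block to the range of $\mathbb EZ_j$ and change bases so that $\mathbb EZ_j=\mathrm{Id}$ and $\mathbb EU_j=\operatorname{Diag}(u_{j1},u_{j2},\dots)$. Averaging $f$ over $z$, over $\sigma$, and over both gives
$$
\operatorname{tr}U_j(\sigma)\le1,\qquad u_{ja}Z_j(z)_{aa}\le n,\qquad\sum_{j,a}u_{ja}\le1 .
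$$

Expand $f$ into at most $Mk^2$ products $\phi(\sigma)\psi(z)$, where $\phi=(U_j)_{aa'}$ and $\psi=(Z_j)_{aa'}$. Give such a product the weight $w=\sqrt{u_{ja}u_{ja'}}$. The weights sum to at most $k$, and products of weight zero vanish. For the others, positive semidefiniteness and Cauchy–Schwarz give
$$
\|\phi\|_{L^1}\le w,\qquad\|\phi\|_{L^\infty}\le1,\qquad\|\psi\|_{L^1}\le1,\qquad\|\psi\|_{L^\infty}\le n/w .
$$

For $q\ge2$, hypercontractivity [15, Chapter 9] bounds the $L^2$ norm of the degree-two part of $\phi$ by
$$
(q-1)\|\phi\|_{L^{q/(q-1)}}\le q\,\|\phi\|_{L^1}^{1-1/q}\|\phi\|_{L^\infty}^{1/q},
$$
and likewise for $\psi$. Cauchy–Schwarz over the pairs $i<l$ gives $|\mathcal L(\phi\psi)|\le C\theta_2q^2n^{1/q}w^{1-2/q}$. Summing and using concavity,
$$
|\mathcal L(f)|\le C\theta_2q^2n^{1/q}(Mk^2)^{2/q}k^{1-2/q}.
$$
For $q=2+\log(nM)$, the right-hand side is at most $Ck\theta_2\log^2(nM)$. Combine this with (8), and absorb the failure probability $C/n$ of Proposition 3.2. ∎

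**Remark 3.1 (Eliminating the equations first).** Solving $Ax=b$ for $m$ variables gives a reduced SDP whose matrix variable is a principal submatrix of $Y$. An exposing matrix for it, padded with zeros, lies in $L^\perp$. So Theorem 3.1 also applies after any such elimination, and Theorem 3.2 applies when the eliminated variables are chosen in advance. Moreover, with $\mu$ from Proposition 3.2, the point $x^*+t\Gamma\mu$ lies in $(0,1)^n$ for small $t>0$. Affine facial reduction [13] based on the LP relaxation therefore finds only $F_A$.

## 4 The sharp ratio one third for full facial reduction

The threshold in Section 3 is the same for all bounded scales. Full facial reduction can exploit the scales.

**Theorem 4.1 (Two scales).** *For every $\delta>1/3$ there is $R_0$ with the following property. Let $R\ge R_0$, and let $s_i=R$ for $i\le n/3$ and $s_i=1$ otherwise. Then w.h.p. one step of full facial reduction reaches $F_*$.*

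*Proof.* The constants in this proof do not depend on $R$. Let $T=\{i\mid i\le n/3\}$ and $S=T^c$. Let $\mathcal C$ be the cone generated by the box
$$
\mathcal B=[\varepsilon,1/\varepsilon]^S\times[-1/\varepsilon,1/\varepsilon]^T .
$$
As $\varepsilon\to0$, the contribution of a coordinate to $\mathbb E\operatorname{dist}(g,\mathcal B)^2$ tends to $1/2$ on $S$ and to $0$ on $T$. Since $1-\delta<2/3$, a small fixed $\varepsilon$ gives $\Delta(\mathcal C)\ge n-m+cn$. By (G3), w.h.p. there is $\xi\in\mathcal B\cap N^\perp$.

By (G1), w.h.p. the columns of $G$ in $T$ have smallest singular value at least $c\sqrt n$, and $\|G\|\le3\sqrt n$. Hence $\|u_T\|\le C\|u_S\|$ for all $u\in N$, and
$$
\sum_i\xi_iu_i^2/s_i\ge\Bigl(\varepsilon-\frac{C^2}{\varepsilon R}\Bigr)\|u_S\|^2 .
$$
For $R>C^2/\varepsilon^2$, this is positive on $N\setminus\{0\}$. Apply Lemma 2.1(1). ∎

We now show that no bounded scales improve on $1/3$. We need the following form of the Marchenko–Pastur theorem [19]. Let $V$ be an $\ell\times d$ Gaussian matrix with $d/\ell\to1-\rho>0$. Let $\Lambda$ be a deterministic, bounded, real diagonal matrix whose entries converge in empirical distribution to a random variable $\boldsymbol\lambda$. Then the spectral distribution of $V^T\Lambda V/d$ converges in probability to a probability measure $\pi$. Its transform $a(z)=\int(t-z)^{-1}d\pi(t)$ satisfies
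$$
(1-\rho)\bigl(1+za(z)\bigr)=1-\mathbb E\frac1{1+\boldsymbol\lambda a(z)}\qquad(\operatorname{Im}z>0). \tag{9}
$$

**Lemma 4.1 (A fixed diagonal form).** *Fix a finite set $\mathcal E\subset\mathbb R$ and constants $\eta>0$ and $B\ge1$. There is $c=c(\mathcal E,\eta,B)>0$ such that the following holds for large $\ell$. Suppose that $\lambda\in\mathcal E^\ell$, $\nu\in[1,B]^\ell$, and an integer $p\ge0$ satisfy*
$$
\langle\lambda,\nu\rangle\le-\eta\ell,\qquad\Bigl(\sum_i\sqrt{\nu_i}\Bigr)^2\ge(p+\eta\ell)\sum_i\nu_i .
$$
*Then $\Lambda=\operatorname{Diag}(\lambda)$ is PSD on a uniformly random subspace of codimension $p$ with probability at most $e^{-c\ell^2}$.*

*Proof.* Otherwise there is a sequence of instances with $\ell\to\infty$ along which the probability is $e^{-o(\ell^2)}$. Pass to a subsequence on which $p/\ell\to\rho$ and the pairs $(\lambda_i,\nu_i)$ converge in empirical distribution to $(\boldsymbol\lambda,\boldsymbol\nu)$. Then
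$$
\mathbb E[\boldsymbol\lambda\boldsymbol\nu]<0,\qquad(\mathbb E\sqrt{\boldsymbol\nu})^2\ge(\rho+\eta)\,\mathbb E\boldsymbol\nu ,
$$
and in particular $\rho<1$. Write the subspace as $\operatorname{range}V$, with $d=\ell-p$.

Suppose first that $\pi$ is supported on $[0,\infty)$. Then $a$ is positive and continuous on $(-\infty,0)$ and tends to zero at $-\infty$. The right-hand side of (9) is a rational function of $a(z)$, and the left-hand side stays finite as $z$ approaches a negative real number. So (9) extends to $z<0$, and $a(z)$ never meets a pole of that rational function. It follows that $1+\boldsymbol\lambda a(z)>0$ almost surely for every $z<0$.

Since $\boldsymbol\lambda$ takes a negative value with positive probability, $a$ is bounded on $(-\infty,0)$. Letting $z\uparrow0$ in (9) gives $\mathbb E[1/(1+\boldsymbol\lambda a(z))]\to\rho$. However, Cauchy–Schwarz gives
$$
\mathbb E\frac1{1+\boldsymbol\lambda a}\ge\frac{(\mathbb E\sqrt{\boldsymbol\nu})^2}{\mathbb E[\boldsymbol\nu(1+\boldsymbol\lambda a)]}\ge\rho+\eta .
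$$
Thus $\pi$ has mass on $(-\infty,0)$. For some $\kappa>0$, w.h.p. at least $\kappa\ell$ eigenvalues of $V^T\Lambda V/d$ lie below $-\kappa$.

Define
$$
\psi(V)=\max_\Pi\bigl(\|\Lambda_-^{1/2}V\Pi\|_F-\|\Lambda_+^{1/2}V\Pi\|_F\bigr),
$$
where $\Pi$ ranges over the orthogonal projections in $\mathbb R^d$ and $\|\cdot\|_F$ is the Frobenius norm. Take the projection onto the negative eigenspace of $V^T\Lambda V$. W.h.p. the squares of the two norms differ by at least $\kappa^2\ell d$, while both norms are $O(\ell)$. So the median of $\psi$ is at least $c\ell$.

The function $\psi$ is $O(1)$-Lipschitz in the Frobenius norm, and it vanishes when $\Lambda$ is PSD on $\operatorname{range}V$. Gaussian concentration bounds the probability of that event by $e^{-c\ell^2}$, a contradiction. ∎

The exponent $\ell^2$ permits a union bound over all diagonal forms. The next statement therefore also covers diagonals that depend on $N$.

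**Proposition 4.1 (Prescribed diagonals).** *Fix $\eta>0$ and $B\ge1$. W.h.p., every $\nu\in[1,B]^n$ with*
$$
\Bigl(\sum_i\sqrt{\nu_i}\Bigr)^2\ge(\delta+\eta)\,n\sum_i\nu_i \tag{10}
$$
*is the diagonal of a PSD matrix with range $N$.*

*Proof.* By Lemma 2.2, we may assume that $N^\perp$ is $\varepsilon$-spread. Suppose the assertion fails for $\nu$. Separation gives $\lambda$ with $\|\lambda\|_1=n$, $\langle\lambda,\nu\rangle\le0$, and $\operatorname{Diag}(\lambda)$ PSD on $N$. In particular, $\|\lambda_-\|_1\ge n/(1+B)$.

For a large constant $K$, let $J=\{i\mid\lambda_i\le K\}$, so that $|J^c|\le n/K$. For each $i\in J$, Lemma 2.2(2) gives $u\in N$ supported on $J$ with $u_i=1$ and $\|u\|\le1/\varepsilon$. Evaluating the form at $u$ shows that $\lambda_i\ge-K/\varepsilon^2$.

For $i\in J$, let $\nu'_i=(1+\alpha)\nu_i$ if $\lambda_i<0$, and $\nu_i'=\nu_i$ otherwise. Choose $\alpha\in(0,1)$ small and $K$ large, depending only on $\delta$, $\eta$, and $B$, so that (10) implies
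$$
\Bigl(\sum_{i\in J}\sqrt{\nu'_i}\Bigr)^2\ge(m+\eta n/2)\sum_{i\in J}\nu'_i .
$$
We also have $\langle\lambda_J,\nu'\rangle\le-\alpha n/(1+B)$. Round the entries of $\lambda_J$ up to multiples of $\alpha/(4B(1+B))$. The result $\lambda'$ has entries in a fixed finite set $\mathcal E$ and satisfies $\langle\lambda',\nu'\rangle\le-\alpha n/(2+2B)$. Its diagonal form is PSD on $N\cap\mathbb R^J$.

There are at most $(|\mathcal E|+1)^n$ pairs $(J,\lambda')$. Whether a pair admits some $\nu'\in[1,2B]^J$ satisfying these two inequalities does not depend on $G$. For each pair that does, $N\cap\mathbb R^J$ is a uniformly random subspace of codimension $m$ in $\mathbb R^J$. Lemma 4.1 bounds the probability that the form is PSD there by $e^{-cn^2}$. A union bound completes the proof. ∎

**Theorem 4.2 (No further reduction below one third).** *If $\delta<1/3$, then for every fixed $R$ and any scales $s\in[1,R]^n$, w.h.p. the minimal face is $F_A$.*

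*Proof.* Fix $\delta'\in(\delta,1/3)$. For a small $\varepsilon>0$, consider the closed convex cone
$$
\mathcal C=\{\mu\ge0\mid\varepsilon^2\max_i\mu_i\le\min_i\mu_i,\ \ \langle s,\mu\rangle\ge\sqrt{\delta'n}\,\|s\circ\mu\|\}.
$$
We claim that $\Delta(\mathcal C)\ge(\delta'-o(1))n$. For $a\ge0$, define
$$
\varphi_a(\gamma)=\frac{(2\gamma+a)_+}{2+a^2},\qquad f_1(a)=\mathbb E[2\gamma\varphi_a-\varphi_a^2],\qquad f_2(a)=\mathbb E[2a\varphi_a-a^2\varphi_a^2].
$$
Since $\mathbb E(2\gamma+a)^2=4+a^2$ and $\mathbb E(2\gamma+a)_-^2\le2$,
$$
2f_1(a)+f_2(a)=\frac{\mathbb E(2\gamma+a)_+^2}{2+a^2}\ge1. \tag{11}
$$
The function $f_2$ is continuous, with $f_2(0)=0$ and $f_2(a)\to1$ as $a\to\infty$. Hence some $t$, bounded by an absolute constant, satisfies $\sum_if_2(ts_i)=n/3$. By (11), $\sum_if_1(ts_i)\ge n/3$.

Let $\mu_i$ be the point of $[\varepsilon,1/\varepsilon]$ nearest to $\varphi_{ts_i}(g_i)$. The numbers $ts_i$ lie in a fixed bounded interval, so the effect of this truncation on both expectations tends to zero uniformly as $\varepsilon\to0$. For a small fixed $\varepsilon$, Chebyshev's inequality gives, w.h.p. over $g$,
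$$
2\langle g,\mu\rangle-\|\mu\|^2\ge\delta'n,\qquad2t\langle s,\mu\rangle-t^2\|s\circ\mu\|^2\ge\delta'n .
$$
The second inequality implies $\langle s,\mu\rangle^2\ge\delta'n\|s\circ\mu\|^2$, so $\mu\in\mathcal C$. The first then proves the claim, because the maximum defining $\Delta(\mathcal C)$ is always nonnegative.

By (G3), w.h.p. there is a nonzero $\mu\in\mathcal C\cap N$. Scale it so that $\nu=s\circ\mu\in[1,R/\varepsilon^2]^n$. Hölder's inequality gives
$$
\Bigl(\sum_i\sqrt{\nu_i}\Bigr)^2\ge\frac{(\sum_i\nu_i)^3}{\sum_i\nu_i^2}\ge\delta'n\sum_i\nu_i .
$$
Proposition 4.1 supplies $X\succeq0$ with range $N$ and diagonal $s\circ\mu$. Apply Lemma 2.1(3). ∎

## 5 A separation with equal column scales

Unequal scales give the full interval $(1/3,1/2)$, but a separation exists without them.

**Theorem 5.1 (Equal scales).** *There is an absolute constant $\delta_0<1/2$ such that, if $s=\mathbf 1$ and $\delta\ge\delta_0$, then w.h.p. one step of full facial reduction reaches $F_*$.*

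Near the LP threshold, the nonnegative vectors in $N$ resemble a single vector whose nonzero entries are distributed like $|\gamma|$. We separate that profile from the diagonals of PSD matrices with range in $N$. We do this first for a fixed support, and then pass to the random support by Wendel's sign symmetry [22].

Adding rows to $G$ preserves the certificate in Lemma 2.1(1). It therefore suffices to treat $\delta=1/2-\tau$ for one small $\tau\in(0,1/4)$. In this section, $c$ and $C$ do not depend on $\tau$.

Extend $G$ to an $n\times n$ Gaussian matrix with rows $a_1,\dots,a_n$. Call $S\subseteq\{1,\dots,n\}$ *balanced* if $\bigl||S|-n/2\bigr|\le n^{2/3}$. For such a set, put $r=|S|-1$ and $T=S^c$, and define two vectors:

- $u$ is a unit vector supported on $S$ and orthogonal to $a_1,\dots,a_r$;
- $v=\sum_{i\le r+2}y_ia_i$, where $y$ is a unit vector chosen so that $v_S=0$.

Almost surely, $u$ and $v$ are unique up to sign and have supports $S$ and $T$. Let $\zeta=\operatorname{sign}(u+v)$. Call $S$ *bad* if, for one of the four choices of signs, some nonzero $X\succeq0$ satisfies $GX=0$ and $\zeta\circ\operatorname{diag}X\in N$.

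**Lemma 5.1 (A fixed support).** *For sufficiently small fixed $\tau>0$, the probability that $S$ is bad tends to zero, uniformly over balanced sets $S$.*

*Proof.* Choose the two signs at random. This loses at most a factor of four in the probability, and it makes $u$ and $y$ uniform on their spheres.

The functions $1,t,t^2$ are linearly independent on $[0,1]$. Hence there is a bounded continuous $\phi$ with
$$
\mathbb E\phi(|\gamma|)=\mathbb E[\gamma^2\phi(|\gamma|)]=1,\qquad\mathbb E[|\gamma|\phi(|\gamma|)]=-1 .
$$
A small positive multiple $h$ of $\phi$, with $|h|\le1/2$, and a large constant $K$ then satisfy
$$
\mathbb E\frac1{1+h(|\gamma|)}+\frac1{1+K}<1,\qquad\mathbb E\frac{\gamma^2}{1+h(|\gamma|)}<1,\qquad\mathbb E[|\gamma|h(|\gamma|)]<0 .
$$
Let $\lambda_i=h(\sqrt{|S|}\,|u_i|)$ on $S$ and $\lambda_i=K$ on $T$, and put $\Lambda=\operatorname{Diag}(\lambda)$. By the law of large numbers, w.h.p.
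$$
\operatorname{tr}(\mathrm{Id}+\Lambda)^{-1}\le(\tfrac12-c)n,\qquad u^T(\mathrm{Id}+\Lambda)^{-1}u\le1-c,\qquad\sum_{i\in S}\lambda_i|u_i|\le-c\sqrt n. \tag{12}
$$

For large $n$ we have $m\le r$, so $N=\operatorname{span}(u)\oplus N_0$ with $N_0=N\cap u^\perp$. Given $u$, the rows $a_1,\dots,a_r$ have density proportional to $|\det Z|$ relative to independent Gaussian vectors in $u^\perp$. Here $Z$ is the $r\times r$ matrix of their components in $\mathbb R^S\cap u^\perp$. This follows from rotation invariance by comparing the Wishart densities with $r+1$ and $r$ degrees of freedom.

For Gaussian $Z$, the quantity $|\det Z|$ is a product of independent variables $\chi_1,\dots,\chi_r$, and $\mathbb E\chi_j\ge j/\sqrt{j+1}$. The density thus has second moment at most $r+1$. By Cauchy–Schwarz, exponentially unlikely events remain so. We may therefore apply (G2) to $N_0$, with $t$ of order $\sqrt n$, for subsets of $u^\perp$ determined by $u$.

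The following three claims hold w.h.p.

*(i) The form $\Lambda$ is PSD on $N$.* Put $D=\mathrm{Id}+\Lambda-uu^T$. By (12) and the Sherman–Morrison formula, $D\succ0$ and $\operatorname{tr}D^{-1}\le(\frac12-c)n+C$. For $x=z+\alpha u$ with $z\perp u$, we have $x^TDx=\|z\|^2+x^T\Lambda x$. If some $x\in N$ has $x^T\Lambda x<0$, then $z\ne0$ and $N_0$ meets
$$
\Omega=\{z\in u^\perp\mid\|z\|=1,\ (z+\alpha u)^TD(z+\alpha u)\le1\text{ for some }\alpha\}.
$$
For $g$ Gaussian in $u^\perp$ and $z\in\Omega$, we have $\langle g,z\rangle=\langle g,z+\alpha u\rangle\le(g^TD^{-1}g)^{1/2}$. Hence $w(\Omega)^2\le\operatorname{tr}D^{-1}$, and (G2) excludes the intersection for small $\tau$.

*(ii) Every unit vector $x\in N$ with $\zeta\circ x\ge0$ satisfies $\|x_T\|_1\le C\tau^{1/8}\sqrt n$.* W.h.p., $\sum_{i>m}y_i^2\le3\tau$ and the extended matrix has norm at most $3\sqrt n$. Thus
$$
\sum_{i\in T}|v_i||x_i|=\langle v,x\rangle=\sum_{m<i\le r+2}y_i\langle a_i,x\rangle\le C\sqrt{\tau n}.
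$$
The vector $y$ is independent of the columns in $T$, so $v_T$ is Gaussian. W.h.p. at most $\tau^{1/4}n$ of its entries have magnitude below $\tau^{1/4}$. These indices contribute at most $\tau^{1/8}\sqrt n$ to $\|x_T\|_1$, and the others at most $C\tau^{1/4}\sqrt n$.

*(iii) Fix $\eta\in(0,1)$ and let $\tau$ be small in terms of $\eta$. If $z\in N_0$, $\|z\|\le1$, and $\|z_T\|_1\le C\tau^{1/8}\sqrt n$, then $|\langle q,z\rangle|\le\eta\sqrt n$ for $q=\zeta_S$ and for $q=(\lambda\circ\zeta)_S$.* Both vectors $q$ are determined by $u$ and have norm at most $\sqrt n$. A violating $z$ has $\|z\|\ge\eta$, and its normalization $\hat z$ satisfies
$$
|\langle q,\hat z\rangle|\ge\eta\|q\|,\qquad\|\hat z_T\|_1\le C\tau^{1/8}\sqrt n/\eta .
$$
By (1), the set of such unit vectors has width at most
$$
1+\sqrt{(1-\eta^2)|S|}+\omega(C\tau^{1/8}/\eta)\sqrt n .
$$
For small $\tau$, this is below $\sqrt m$ by a positive multiple of $\sqrt n$, so (G2) proves the claim.

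Now suppose that $0\ne X\succeq0$, $GX=0$, and $x=\zeta\circ\operatorname{diag}X\in N$. Scale $X$ so that $\|x\|=1$, and write $x=\alpha u+z$ with $z\in N_0$. Then $z_T=x_T$. Lemma 2.2(1), (ii), and (iii) give
$$
c\sqrt n\le\|x\|_1\le\alpha\|u\|_1+\eta\sqrt n+C\tau^{1/8}\sqrt n .
$$
For small $\eta$ and $\tau$, it follows that $\alpha$ exceeds a positive absolute constant. Using (i) and (12) as well,
$$
0\le\langle\Lambda,X\rangle=\sum_i\lambda_i\zeta_ix_i\le\bigl(-c\alpha+\eta+CK\tau^{1/8}\bigr)\sqrt n .
$$
Choosing first $\eta$ and then $\tau$ small makes the right-hand side negative, a contradiction. ∎

*Proof of Theorem 5.1.* Call $S$ *positive* if both $u$ and $v$ can be chosen nonnegative. Changing the signs of columns of the extended matrix preserves its distribution and does not affect whether $S$ is bad. Exactly four of the $2^n$ sign patterns make $S$ positive. Therefore
$$
\Pr(S\text{ is bad and positive})=4\cdot2^{-n}\Pr(S\text{ is bad}).
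$$
By Lemma 5.1 and a union bound, w.h.p. no balanced set is both bad and positive.

It remains to find a balanced positive set. Let $r$ be the largest index for which the cone $\{x\ge0\mid a_i^Tx=0\ (i\le r)\}$ is nonzero. By Wendel's theorem [22], $r$ is binomial with parameters $n-1$ and $1/2$. So w.h.p. sets of size $r+1$ are balanced.

The functional $a_{r+1}$ has constant nonzero sign on the nonzero points of this cone. For the appropriate sign, the LP
$$
\min\{a_{r+2}^Tx\mid x\ge0,\ \ a_i^Tx=0\ (i\le r),\ \ a_{r+1}^Tx=\pm1\}
$$
is therefore feasible and bounded. Let $S$ be an optimal basis. Its basic solution is a nonzero nonnegative vector proportional to $u$, and its reduced-cost vector is a nonzero nonnegative vector proportional to $v$. Thus $S$ is positive, and w.h.p. it is not bad.

Taking $\zeta=\mathbf 1$ shows that no admissible pair has $0\ne X\succeq0$. Parts (2) and (1) of Lemma 2.1 complete the proof. ∎

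## 6 Conclusion

For planted Gaussian binary programs with bounded column scales, DD-partial FR attains the threshold $1/2$. Neither factor width $o(n)$ nor an instance-independent linear or second-order cone lift of size $\exp(o((n/\log n)^{1/4}))$ lowers it. Full facial reduction does lower it, and $1/3$ is the infimum of the ratios at which it fixes all variables for some bounded scales.

In the resulting gap, the relaxation has singularity degree one, contains all first-level RLT equations, and has a minimal face described entirely by fixed variables. Partial FR still cannot take a first step. The exact threshold for equal scales remains open, as does the question of whether lifts of exponential size are necessary below $1/2$.
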